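\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Sph}{{\mathbb S}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\va}{{\boldsymbol a}}
\newcommand{\ve}{{\boldsymbol e}}
\newcommand{\vp}{{\boldsymbol p}}
\newcommand{\vq}{{\boldsymbol q}}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\vw}{{\boldsymbol w}}
\newcommand{\vx}{{\boldsymbol x}}
\newcommand{\vy}{{\boldsymbol y}}
\newcommand{\vz}{{\boldsymbol z}}
\newcommand{\vzero}{{\boldsymbol 0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
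\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Infinite Samples for Shallow Neural Networks]{Infinite Samples for Shallow Neural Networks:\\ A Sharp Sparsity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xia and Xu showed that no finite set of points identifies all irreducible shallow ReLU networks with $m\ge2$ neurons on $\R^d$, $d\ge2$. This paper determines how far their negative result extends. We prove that it holds for every sequence of points with $\sum_n(1+\|\vx_n\|)^{-1}<\infty$, and that this condition is sharp. Given any radii $r_n\uparrow\infty$ with $\sum_n 1/r_n=\infty$, we construct points with $\|\vx_n\|=r_n$ that identify all shallow ReLU networks of all widths. Thus about $R/\log R$ samples in the ball of radius $R$ are enough in every dimension, although the whole lattice $\Z^d$ is not. We also obtain exact criteria for random directions, for finite unions of lattices, and for arbitrary locally finite sets in the plane.

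No uniformly continuous activation requires a denser sample than ReLU does. For networks whose units are arbitrary uniformly continuous functions of $k<d$ linear forms, an identifying sequence with $\|\vx_n\|\ge r_n$ exists if and only if $\sum_n r_n^{-k}=\infty$. Maxout networks of rank $k+1$ already force this condition.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem Setup}
When a class of functions cannot be recovered from finitely many values, one looks for its thinnest sets of uniqueness. The classical answers take the form of a divergent series. For example, distinct points $z_n$ of the unit disc determine every bounded holomorphic function exactly when $\sum_n(1-|z_n|)=\infty$, and the M\"untz--Sz\'asz theorem is a consequence of a criterion of this kind. For a class of functions on $\R^d$, the corresponding problem is the following:

\textit{How quickly can a sequence of sampling points tend to infinity and still determine every function in the class?}

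We study this problem for shallow neural networks. Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\sigma(t):=\max\{t,0\}$. A \emph{shallow ReLU network with $m$ neurons} is a function
\begin{equation}\label{eq:net}
f(\vx)=\sum_{i=1}^m s_i\,\sigma(\inner{\va_i,\vx}+b_i)+c,\qquad \va_i\in\R^d,\quad s_i,b_i,c\in\R .
\end{equation}
It is \emph{irreducible} if the same function cannot be written with fewer neurons. The networks of all widths $m$ form a vector space, which we denote by $V$.

\begin{defi}
A nonempty set $\cX\subseteq\R^d$ is \emph{$m$-identifying} if any two irreducible networks with $m$ neurons that agree on $\cX$ agree on $\R^d$. It is \emph{identifying} if no nonzero $f\in V$ vanishes on $\cX$.
\end{defi}

A set is identifying if and only if it is $m$-identifying for every $m$. Indeed, if $f\ne0$ vanishes on $\cX$, then $f$ and $2f$ agree on $\cX$ and have the same minimal number of neurons.

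Xia and Xu \cite[Theorem 2.2]{XX} proved that a finite set is never $m$-identifying when $m\ge2$. At the other extreme, every dense set is identifying by continuity. The natural sets to consider after the finite ones are the \emph{locally finite} sets, which have finitely many points in each ball. We measure their size by the norms of their points. By a \emph{radius sequence} we mean a nondecreasing sequence of positive numbers $r_n\to\infty$.

\begin{question}\label{Q}
Let $m\ge2$. For which radius sequences is there an $m$-identifying set $\{\vx_n\}_{n\ge1}\subseteq\R^d$ with $\|\vx_n\|=r_n$? How does the answer depend on $m$, on $d$, and on the activation function?
\end{question}

\subsection{Our Contribution}

\subsubsection{Shallow ReLU Networks}
Theorems \ref{th:lower} and \ref{th:sharp} answer Question \ref{Q} for ReLU. Such a set exists if and only if $\sum_n1/r_n=\infty$, whatever the values of $m$ and $d$. The sequence that we construct works for all widths at once. Moreover, each network with distinct hyperplanes is singled out, among networks of its width, by finitely many terms of this one sequence.

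We then examine particular sampling schemes. Random directions obey a different threshold, which we find exactly in Theorem \ref{th:random}. One lattice never suffices, but two can (Theorem \ref{th:lattice}). In the plane we characterize all locally finite identifying sets, and show that such a set works for every width as soon as it works for two neurons. No fixed width has this property when $d\ge3$ (Theorem \ref{th:plane}).

\subsubsection{Shallow Networks with General Units}
Theorem \ref{th:general} shows that, under the same divergence condition, one sequence with $\|\vx_n\|\ge r_n$ identifies all shallow networks with uniformly continuous activations. The activations may be unknown and may differ between neurons. For units that depend on $k$ linear forms, the sharp condition becomes $\sum_n r_n^{-k}=\infty$. Theorem \ref{th:entire} shows that uniform continuity cannot be replaced by analyticity.

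\subsection{Related Works}

\subsubsection{Identification from Samples}
Besides their negative result, Xia and Xu construct a finite set tailored to a given ReLU network with distinct hyperplanes \cite[Theorem 2.3]{XX}. They also construct a finite set that serves all irreducible sigmoid or $\tanh$ networks of a given width \cite[Theorem 2.5]{XX}. For analytic families with $P$ parameters, $2P+1$ generic samples suffice; see Sontag \cite{Sontag} and the more recent works \cite{Amir,GT,Probes}. Sarangi et al.\ \cite{Probes} also prove the ReLU obstruction in one variable by hiding a hat function between the samples, and Lemma \ref{lem:slab} is a ridge version of that idea. The sampling sets for ReLU networks in \cite{RK,SG} depend on the target network. We know of no earlier threshold for fixed infinite sampling sets.

\subsubsection{Covering by Strips and Arcs}
A set that meets every slab is dual to a covering by slabs. Makai and Pach \cite{MP} proved that strips of widths $w_n$ can be translated to cover the plane exactly when $\sum_nw_n=\infty$, and related this to the approximation of linear functions at prescribed points; see also \cite{KP}. Their result is the closest geometric precursor of our series condition. Sets that come close to all lines are studied under the name of dense forests, where unions of lattices \cite{ASW} and spirals \cite{AT} have been used. The threshold in Theorem \ref{th:random} is what Shepp's criterion \cite{Shepp} gives for covering a circle by random arcs of lengths $\epsilon/r_n$ for every small $\epsilon>0$. Its negative half uses Billard's second moment method \cite[Chapter 11]{Kahane}.

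Covering results alone do not decide identification, because ridge functions in different directions can cancel on the sample. In fact, Theorem \ref{th:plane} shows that meeting every slab is not sufficient when $d\ge3$.

\subsubsection{Sums of Ridge Functions}
Removing ridge functions by finite differences is a standard device \cite{Pinkus}, which we use in Lemma \ref{lem:diff}. The alternating sum \eqref{eq:cube} is a form of the cube construction of discrete tomography \cite{MPS}.

\section{Main Results}

For $\va\ne\vzero$ we write $\cH(\va,b):=\{\vx:\inner{\va,\vx}+b=0\}$. A \emph{slab} is a set $\{\vx:|\inner{\va,\vx}+b|<\epsilon\}$ with $\va\in\Sph^{d-1}$, $b\in\R$ and $\epsilon>0$. For a radius sequence we put
\[
S_n:=\frac1{r_1}+\cdots+\frac1{r_n}.
\]

\subsection{Shallow ReLU Networks}

\subsubsection{The Sparsity Threshold}
We first extend the negative result of \cite{XX} to infinite sets.

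\begin{theorem}\label{th:lower}
Suppose that $\cX\subseteq\R^d$ satisfies
\[
\sum_{\vx\in\cX}\frac1{1+\|\vx\|}<\infty .
\]
Then for every $m\ge2$ there are two irreducible networks with $m$ neurons that agree on $\cX$ but not on $\R^d$.
\end{theorem}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

The converse holds in a stronger form, for which we need a definition.

\begin{defi}\label{def:strong}
An identifying set $\cX$ is \emph{strongly identifying} if it has the following additional property. Let $f$ be as in \eqref{eq:net}, with all $s_i\va_i\ne\vzero$ and with distinct hyperplanes $\cH(\va_i,b_i)$. Then there is a finite set $\cX_f\subseteq\cX$ such that every network with at most $m$ neurons that agrees with $f$ on $\cX_f$ agrees with $f$ on $\R^d$.
\end{defi}

In the terminology of \cite{XX}, such a set contains a finite appropriate set for each of these networks.

\begin{theorem}\label{th:sharp}
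Let $(r_n)$ be a radius sequence with $\sum_n1/r_n=\infty$. Then there is a strongly identifying set $\{\vx_n\}_{n\ge1}\subseteq\R^d$ with $\|\vx_n\|=r_n$ for all $n$.
\end{theorem}
\begin{proof}
See Section \ref{sec:sharp}.
\end{proof}

\begin{remark}
The radii $r_n=n\log(n+1)$ allow us to identify networks of every width in every dimension. For $\delta>0$, the radii $r_n=n\log^{1+\delta}(n+1)$ do not allow us to identify even two neurons, however the directions are chosen.
\end{remark}

\begin{remark}
The example in \cite{XX} uses crossing hyperplanes, while the one behind Theorem \ref{th:lower} uses parallel hyperplanes. This change is necessary. Suppose that neither of two networks has two parallel hyperplanes, and that they agree at points $\vx_n\to\infty$ whose directions are dense in $\Sph^{d-1}$. We claim that they are equal, however quickly $\|\vx_n\|$ grows.

Their difference is an affine function plus $\sum_ig_i(\inner{\va_i,\vx})$, where the $\va_i$ are pairwise nonparallel and each $g_i$ has at most two breakpoints. Let $\vu$ be a direction orthogonal to no $\va_i$. The difference is affine at distant points with direction near $\vu$. The samples there lie in no hyperplane, so this affine function is zero. Moving $\vu$ across $\va_i^\perp$ shows that the two outer affine pieces of $g_i$ coincide. With at most two breakpoints, $g_i$ must then be affine. Hence the difference is affine, and so it is zero.
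\end{remark}

\subsubsection{Random Samples and Lattices}
Near the threshold, the directions have to be designed.

\begin{theorem}\label{th:random}
Let $(r_n)$ be a radius sequence, let $\vu_1,\vu_2,\ldots$ be independent and uniform on $\Sph^{d-1}$, and put $\cX=\{r_n\vu_n\}_{n\ge1}$.
\begin{enumerate}[{\rm (i)}]
\item If $\limsup_nS_n/\log n=\infty$, then almost surely $\cX$ is strongly identifying.
\item Otherwise, almost surely $\cX$ is not $m$-identifying for any $m\ge2$.
\end{enumerate}
\end{theorem}

In particular, random directions succeed when $r_n=o(n)$ and fail when $r_n=n$. For the next result, $\Lambda^*$ denotes the dual of a full-rank lattice $\Lambda\subset\R^d$.

\begin{theorem}\label{th:lattice}
Let $\cX=\bigcup_{j=1}^q(\vp_j+\Lambda_j)$ be a finite union of translated full-rank lattices. If some line through the origin contains a nonzero vector of every $\Lambda_j^*$, then $\cX$ is not $m$-identifying for any $m\ge2$. Otherwise $\cX$ is strongly identifying.
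\end{theorem}
\begin{proof}[Proof of Theorems \ref{th:random} and \ref{th:lattice}]
See Section \ref{sec:random}.
\end{proof}

Thus a single lattice fails however fine it is, while $\Z^d\cup M\Z^d$ succeeds for almost every matrix $M$.

\subsubsection{Dependence on the Number of Neurons}
The threshold does not depend on $m$. For an individual sampling set, the role of $m$ depends on the dimension.

\begin{theorem}\label{th:plane}
\begin{enumerate}[{\rm (i)}]
\item For a locally finite set $\cX\subset\R^2$, the following are equivalent:
\begin{enumerate}[{\rm (a)}]
\item $\cX$ is $m$-identifying for some $m\ge2$;
\item $\cX$ meets every slab, that is, its orthogonal projection to every line is dense;
\item $\cX$ is identifying.
\end{enumerate}
\item Let $d\ge3$ and $m\ge2$. There is a locally finite set in $\R^d$ that distinguishes all networks with at most $m$ neurons but is not identifying.
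\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:plane}.
\end{proof}

\subsection{Shallow Networks with General Units}
For $1\le k\le d-1$, let $U_k$ be the vector space of all finite sums
\[
f(\vx)=\sum_{i=1}^m g_i(A_i\vx),\qquad A_i\in\R^{k\times d},
\]
in which each $g_i:\R^k\to\R$ is uniformly continuous. The space $U_1$ contains all shallow networks built from ReLU, leaky ReLU, ELU, GELU, softplus, sigmoid, $\tanh$ or sine neurons, in any mixture.

A \emph{maxout unit of rank $k+1$} \cite{Maxout} is a maximum of at most $k+1$ affine functions. It belongs to $U_k$, since
\[
\max\{\ell_0,\ldots,\ell_k\}=\ell_0+\max\{0,\ell_1-\ell_0,\ldots,\ell_k-\ell_0\}.
\]

\begin{theorem}\label{th:general}
Let $1\le k\le d-1$, and let $(r_n)$ be a radius sequence.
\begin{enumerate}[{\rm (i)}]
\item If $\sum_nr_n^{-k}=\infty$, there are points $\vx_n$ with $\|\vx_n\|\ge r_n$ such that no nonzero $f\in U_k$ vanishes at all of them.
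\item If $\sum_nr_n^{-k}<\infty$ and $\|\vx_n\|\ge r_n$ for all $n$, then some nonzero linear combination of $2^{k+1}-1$ maxout units of rank $k+1$ vanishes at every $\vx_n$.
\end{enumerate}
\end{theorem}

Some global condition on the activations is needed, and smoothness is no substitute for it.

\begin{theorem}\label{th:entire}
For every locally finite $\cX\subset\R^d$ there are vectors $\va_1,\ldots,\va_d$ and real entire functions $g_1,\ldots,g_d$ such that $\sum_{i=1}^dg_i(\inner{\va_i,\vx})$ vanishes on $\cX$ but not on $\R^d$.
\end{theorem}
\begin{proof}[Proof of Theorems \ref{th:general} and \ref{th:entire}]
See Section \ref{sec:general}.
\end{proof}

\begin{remark}
The restrictions to $k<d$ and to one hidden layer are also necessary. The function $\sigma(\epsilon-\|\vx-\vx_0\|_1)$ is a uniformly continuous function of $d$ linear forms, and it is a ReLU network with two hidden layers. Its support is arbitrarily small, so only dense sets identify either class.
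\end{remark}

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}

We state the first lemma for general $k$, since it is used again in Section \ref{sec:general}.

\begin{lem}\label{lem:BC}
Let $1\le k\le d-1$ and suppose that $\sum_{\vx\in\cX}(1+\|\vx\|)^{-k}<\infty$. Then there is a matrix $A\in\R^{k\times d}$ of rank $k$ such that $\|A\vx\|_\infty\le1$ for only finitely many $\vx\in\cX$.
\end{lem}
\begin{proof}
Let $A$ have independent standard Gaussian entries, so that its rank is $k$ almost surely. For $\vx\ne\vzero$, the coordinates of $A\vx$ are independent centered Gaussians of variance $\|\vx\|^2$. Hence
\[
\PP(\|A\vx\|_\infty\le1)\le\min\{1,\|\vx\|^{-k}\}\le2^k(1+\|\vx\|)^{-k}.
\]
The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{lem}\label{lem:slab}
If some slab contains only finitely many points of $\cX$, then $\cX$ is not $m$-identifying for any $m\ge2$.
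\end{lem}
\begin{proof}
The slab contains a thinner slab that misses $\cX$. So there is a nonconstant affine function $\ell$ with $\ell(\vx)\notin[0,3]$ for all $\vx\in\cX$. Put
\[
f=\sigma(\ell)+\sigma(\ell-3)+\sum_{i=4}^{m+1}\sigma(\ell-i),\qquad
f'=\sigma(\ell-1)+\sigma(\ell-2)+\sum_{i=4}^{m+1}\sigma(\ell-i).
\]
Each function is nondifferentiable on $m$ distinct hyperplanes, so both networks are irreducible. In each, the first two terms add up to $0$ where $\ell\le0$ and to $2\ell-3$ where $\ell\ge3$. Thus $f=f'$ on $\cX$. However, $f-f'=1$ where $\ell=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Apply Lemma \ref{lem:BC} with $k=1$, and then Lemma \ref{lem:slab}.
\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{sec:sharp}

Since $\sigma(-t)=\sigma(t)-t$, every network with $m$ neurons can be written as
\begin{equation}\label{eq:normal}
f=\ell_0+\sum_{i=1}^pc_i\,\sigma(\ell_i),\qquad 0\le p\le m,\quad c_i\ne0,
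\end{equation}
where all $\ell_i$ are affine and the zero sets of $\ell_1,\ldots,\ell_p$ are distinct hyperplanes. Our plan is to read off $c_i$ far from the origin, in a region where the other neurons are affine.

\begin{defi}
Let $\va,\vu\in\Sph^{d-1}$ be orthogonal, and let $b\in\R$ and $\epsilon>0$. The associated \emph{window} is
\[
\cW(\va,b,\vu,\epsilon):=\Big\{\vx:\ |\inner{\va,\vx}+b|<\epsilon,\ \ \|\vx\|>\frac1\epsilon,\ \ \Big\|\frac{\vx}{\|\vx\|}-\vu\Big\|<\epsilon\Big\}.
\]
\end{defi}

A window shrinks as $\epsilon$ decreases. The \emph{cells} of a finite family of hyperplanes are the connected components of the complement of its union.

\begin{lem}\label{lem:cells}
Suppose that $\cX$ meets every window.
\begin{enumerate}[{\rm (i)}]
\item Every window contains $d+1$ affinely independent points of $\cX$.
\item Let $\cA$ be a finite family of distinct hyperplanes and let $H\in\cA$. There are two cells of $\cA$, separated by $H$ and by no other member of $\cA$, each containing $d+1$ affinely independent points of $\cX$.
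\end{enumerate}
\end{lem}
\begin{proof}
Let $\ell'=\inner{\va',\cdot}+b'$. On $\cW(\va,b,\vu,\epsilon)$ we have
\begin{equation}\label{eq:sign}
\Big|\frac{\ell'(\vx)}{\|\vx\|}-\inner{\va',\vu}\Big|\le(\|\va'\|+|b'|)\,\epsilon .
\end{equation}
So if $\inner{\va',\vu}\ne0$ and $\epsilon$ is small, then $\ell'$ has the sign of $\inner{\va',\vu}$ throughout the window, whatever the value of $b$.

(i) It suffices to show that, for each hyperplane $\cH(\va',b')$, the window $\cW(\va,b,\vu,\epsilon)$ contains a window disjoint from that hyperplane. It contains $\cW(\va,\tilde b,\tilde\vu,\tilde\epsilon)$ whenever $|\tilde b-b|$, $\|\tilde\vu-\vu\|$ and $\tilde\epsilon$ are all less than $\epsilon/2$. If $\va'$ is parallel to $\va$, choose $\tilde b$ with $\cH(\va,\tilde b)\ne\cH(\va',b')$. Otherwise choose $\tilde\vu\perp\va$ with $\inner{\va',\tilde\vu}\ne0$. In both cases the smaller window misses $\cH(\va',b')$ once $\tilde\epsilon$ is small.

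(ii) Write $H=\cH(\va,b)$ with $\|\va\|=1$. Choose a unit vector $\vu\perp\va$ such that $\inner{\va',\vu}\ne0$ for every $\cH(\va',b')\in\cA$ not parallel to $H$. The two windows $\cW(\va,b\pm\epsilon,\vu,\epsilon)$ lie on opposite sides of $H$. For small $\epsilon$ they lie strictly on the same side of every other member of $\cA$. For members not parallel to $H$ this follows from \eqref{eq:sign}. For parallel members it holds because both windows are within distance $2\epsilon$ of $H$. Now apply (i).
\end{proof}

\begin{lem}\label{lem:window}
If $\cX=\{\vx_n\}_{n\ge1}$ meets every window, then it is strongly identifying.
\end{lem}
\begin{proof}
\textbf{Step 1: $\cX$ is identifying.}
Let $f$ in \eqref{eq:normal} vanish on $\cX$, and suppose that $p\ge1$. Apply Lemma \ref{lem:cells}(ii) to the hyperplanes of $f$, with $H=\{\ell_1=0\}$. On each of the two cells, $f$ is given by an affine function that vanishes at $d+1$ affinely independent points and is therefore zero. But the two affine functions differ by $\pm c_1\ell_1\ne0$. Hence $p=0$, and then $f=0$ by Lemma \ref{lem:cells}(i).

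\textbf{Step 2: finite subsets.}
Let $f=c+\sum_{j=1}^ms_j\sigma(\lambda_j)$ be as in Definition \ref{def:strong}, where $\lambda_j=\inner{\va_j,\cdot}+b_j$, and put $H_j=\cH(\va_j,b_j)$. Suppose that for every $N$ there is a network $g_N\ne f$ with at most $m$ neurons that agrees with $f$ at $\vx_1,\ldots,\vx_N$. Allowing zero output weights, we may write
\[
g_N=c_N+\sum_{i=1}^ms_{i,N}\,\sigma(\ell_{i,N}),
\]
where the coefficient vector of each affine function $\ell_{i,N}$ is a unit vector in $\R^{d+1}$. Pass to a subsequence along which $\ell_{i,N}\to\ell_i$ for all $i$. Each $\ell_i$ is either nonconstant or a nonzero constant.

Let $\cA$ consist of $H_1,\ldots,H_m$ and the zero sets of the nonconstant $\ell_i$. For each $j$, Lemma \ref{lem:cells}(ii) gives cells $C_j^+$ and $C_j^-$ separated only by $H_j$, labeled so that $\lambda_j>0$ on $C_j^+$. Fix $d+1$ affinely independent points of $\cX$ in each of these cells.

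For large $N$, at all of these finitely many points, $g_N$ equals $f$ and each $\ell_{i,N}$ has the sign of $\ell_i$. Thus for $C=C_j^\pm$, the affine function
\[
c_N+\sum_{i:\ \ell_i>0\text{ on }C}s_{i,N}\,\ell_{i,N}
\]
is the one that represents $f$ on $C$. Subtracting the identity for $C_j^-$ from the one for $C_j^+$ gives
\begin{equation}\label{eq:jump}
\sum_{i\in I_j}\eta_i\,s_{i,N}\,\ell_{i,N}=s_j\lambda_j .
\end{equation}
Here $I_j$ is the set of $i$ for which $\ell_i$ has zero set $H_j$, and $\eta_i$ is the sign of $\ell_i$ on $C_j^+$.

The right side of \eqref{eq:jump} is nonzero. So $I_1,\ldots,I_m$ are nonempty disjoint subsets of $\{1,\ldots,m\}$, and after relabeling $I_j=\{j\}$. By \eqref{eq:jump}, $\ell_{j,N}$ is a multiple of $\lambda_j$. Normalization and convergence then give $\ell_{j,N}=\ell_j=\eta_j\mu_j\lambda_j$ for large $N$, with $\mu_j>0$. Now \eqref{eq:jump} says that $s_{j,N}\mu_j=s_j$, so
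\[
s_{j,N}\,\sigma(\ell_{j,N})=s_j\,\sigma(\eta_j\lambda_j).
\]
This differs from $s_j\sigma(\lambda_j)$ by an affine function. Hence $g_N-f$ is affine. It vanishes at $d+1$ affinely independent points, so $g_N=f$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Fix a countable dense set $D\subset\Sph^{d-1}$. Consider the oriented shortest arcs between distinct, non-antipodal points of $D$, and list them so that each occurs infinitely often. Joining consecutive arcs in the list gives a unit-speed path $\gamma:[0,\infty)\to\Sph^{d-1}$ that traverses each arc at arbitrarily late times. Define
\begin{equation}\label{eq:spiral}
t_n:=\sqrt{S_n},\qquad \vx_n:=r_n\,\gamma(t_n).
\end{equation}
By hypothesis $t_n\to\infty$. Since $t_n^2-t_{n-1}^2=1/r_n$, we have
\begin{equation}\label{eq:step}
r_n(t_n-t_{n-1})=\frac1{t_n+t_{n-1}}\longrightarrow0 .
\end{equation}

By Lemma \ref{lem:window}, it suffices to find a point $\vx_n$ in a given window $\cW(\va,b,\vu,\epsilon)$. We may assume that $\epsilon<1$. Replacing $(\va,b)$ by $(-\va,-b)$ if necessary, we may also assume that $b\ge0$.

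Choose $\vp,\vq\in D$ in the cap $\{\vv\in\Sph^{d-1}:\|\vv-\vu\|<\epsilon\}$ with $\inner{\va,\vp}<0<\inner{\va,\vq}$. The arc from $\vp$ to $\vq$ stays in this cap. Let $[\alpha,\beta]$ be a time interval during which $\gamma$ traverses it, with $\alpha$ large, and put
\[
h_n:=\inner{\va,\gamma(t_n)}+\frac b{r_n}.
\]
Since $t_n-t_{n-1}\to0$ and $b/r_n\to0$, the first index with $t_n\in[\alpha,\beta]$ has $h_n<0$, and the last has $h_n>0$. So there is an $n$ with $t_{n-1},t_n\in[\alpha,\beta]$ and $h_{n-1}<0\le h_n$. Using $b/r_n\le b/r_{n-1}$, we obtain
\[
0\le\inner{\va,\vx_n}+b=r_nh_n\le r_n(h_n-h_{n-1})\le r_n(t_n-t_{n-1}).
\]
If $\alpha$ is large enough, then the right side is less than $\epsilon$ by \eqref{eq:step}, and $r_n>1/\epsilon$. Thus $\vx_n$ lies in the window.
\end{proof}

\section{Proofs of Theorems \ref{th:random} and \ref{th:lattice}}\label{sec:random}

We use two elementary facts about the uniform distribution on a sphere. First, for fixed $\va\in\Sph^{d-1}$, a uniform vector $\vv\in\Sph^{d-1}$ can be written as
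\begin{equation}\label{eq:polar}
\vv=\tau\va+\sqrt{1-\tau^2}\,\vw .
\end{equation}
Here $\vw$ is uniform on the unit sphere of $\va^\perp$ and independent of $\tau$. The density of $\tau$ is proportional to $(1-\tau^2)^{(d-3)/2}$, so it is bounded below on $[-1/2,1/2]$.

Second, let $\vv$ be uniform on the unit sphere of a Euclidean space of dimension between $1$ and $d$, and let $\ve$ be a unit vector in that space. Then
\begin{equation}\label{eq:small}
\PP(|\inner{\ve,\vv}|<s)\le C_d\,s\qquad\text{for all }s>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:random}]
Write $\vx_n=r_n\vu_n$.

\textbf{Part (i).}
Fix $\epsilon=1/q$ with $q$ a positive integer. Let $\Theta$ be the compact set of triples $(\va,b,\vu)$ with $\va,\vu$ orthonormal and $|b|\le q$. Every window contains a window with parameters of this form for some $q$. By Lemma \ref{lem:window}, it therefore suffices to show that almost surely $\cX$ meets $\cW(\va,b,\vu,\epsilon)$ for all $(\va,b,\vu)\in\Theta$. The constants below do not depend on $N$.

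Let $(\va,b,\vu)\in\Theta$, and use the notation of \eqref{eq:polar}. For all $r$ above a constant $R$ depending only on $q$, the conditions $|r\tau+b|<\epsilon/2$ and $\|\vw-\vu\|<\epsilon/4$ imply $r\vv\in\cW(\va,b,\vu,\epsilon/2)$. This holds because $\|\vv-\vw\|\le2|\tau|\le2(q+1)/r$. Consequently there is $c>0$, depending only on $q$ and $d$, such that
\[
\PP\big(\vx_n\in\cW(\va,b,\vu,\epsilon/2)\big)\ge c/r_n\qquad\text{whenever }r_n\ge R .
\]

Put $J_N=\{n\le N:R\le r_n\le N\}$. Only finitely many radii are below $R$, and the terms with $r_n>N$ contribute at most $1$ to $S_N$. Hence $\sum_{n\in J_N}1/r_n\ge S_N-C$.

Choose an $\epsilon/(4N)$-net in $\Theta$ with at most $CN^{2d+1}$ elements. If $(\va',b',\vu')$ is a net point within this distance of $(\va,b,\vu)$, then
\[
\cW(\va',b',\vu',\epsilon/2)\cap\{\|\vx\|\le N\}\subseteq\cW(\va,b,\vu,\epsilon).
\]
So if $\cX$ misses one of our windows, then the points $\vx_n$, $n\in J_N$, all miss $\cW(\va',b',\vu',\epsilon/2)$ for some net point. The probability of this is at most
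\[
CN^{2d+1}\exp\big(-c(S_N-C)\big),
\]
which tends to zero along a subsequence by hypothesis.

\textbf{Part (ii).}
Now $S_n\le K\log(n+1)$ for some $K$ and all $n$. Since $n/r_n\le S_n$, there is a constant $C_K$ such that
\begin{equation}\label{eq:tail}
\sum_{n>M}r_n^{-2}\le C_KM^{-1/2}\qquad\text{for all }M\ge1 .
\end{equation}
Let $E$ be the event that $\liminf_n|\inner{\va,\vx_n}|>0$ for some $\va\in\Sph^{d-1}$. By compactness of the sphere, $E$ is a countable union of closed sets in the product space, and it is a tail event. By Kolmogorov's zero--one law and Lemma \ref{lem:slab}, it suffices to show that $\PP(E)>0$.

Put $\va_\theta=(\cos\theta,\sin\theta,0,\ldots,0)$, and let $0<\epsilon\le\min\{1,r_1/2\}$ be a small number to be chosen. Consider the decreasing compact sets
\[
F_N:=\{\theta\in[0,1]:\ |\inner{\va_\theta,\vx_n}|\ge\epsilon\ \text{ for all }n\le N\},
\]
and let $Z_N$ be the Lebesgue measure of $F_N$. For $0<\theta\le1$ define
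\[
p_n:=\PP(|\inner{\va_0,\vx_n}|<\epsilon),\qquad
q_n(\theta):=\PP\big(|\inner{\va_0,\vx_n}|<\epsilon,\ |\inner{\va_\theta,\vx_n}|<\epsilon\big).
\]

Decompose $\vu_n$ as in \eqref{eq:polar} with $\va=\va_0$. The event defining $q_n(\theta)$ forces $|\tau|<\epsilon/r_n$ and $|\inner{\ve_2,\vw}|<4\epsilon/(r_n\theta)$, where $\ve_2$ is the second coordinate vector. By \eqref{eq:small} and independence, there is $C_1$ depending only on $d$ such that
\[
q_n(\theta)\le p_n\le\frac{C_1\epsilon}{r_n},\qquad q_n(\theta)\le\frac{C_1}{r_n^2\,\theta}.
\]
Use the first bound for $n\le M:=\lceil\theta^{-2}\rceil$ and the second for $n>M$. By \eqref{eq:tail},
\[
\sum_nq_n(\theta)\le2C_1K\epsilon\log(1/\theta)+C_2,
\]
with $C_2$ independent of $\theta$.

Choose $\epsilon$ so small that $8C_1K\epsilon\le1/2$ and all $p_n\le1/2$. Then $1-2p_n+q_n\le(1-p_n)^2e^{4q_n}$. By rotation invariance and Fubini's theorem,
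\[
\begin{aligned}
\frac{\EE Z_N^2}{(\EE Z_N)^2}
&=\int_0^1\!\!\int_0^1\prod_{n\le N}\frac{1-2p_n+q_n(|\theta-\theta'|)}{(1-p_n)^2}\,d\theta\,d\theta'\\
&\le e^{4C_2}\int_0^1\!\!\int_0^1|\theta-\theta'|^{-1/2}\,d\theta\,d\theta'=:C_3<\infty .
\end{aligned}
\]
The Cauchy--Schwarz inequality gives $\PP(F_N\ne\emptyset)\ge1/C_3$ for every $N$. By compactness, $\bigcap_NF_N$ is nonempty with probability at least $1/C_3$. Hence $\PP(E)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lattice}]
Suppose that the line $\R\va$ contains a nonzero vector of each $\Lambda_j^*$. Then $\{\inner{\va,\vx}:\vx\in\cX\}$ is a finite union of arithmetic progressions, and Lemma \ref{lem:slab} applies.

Suppose that there is no such line, and consider a window $\cW(\va,b,\vu,\epsilon)$. Choose $j$ with $\R\va\cap\Lambda_j^*=\{\vzero\}$. Each nonzero vector of $\Lambda_j^*$ is then orthogonal to only a proper subspace of $\va^\perp$. As $\Lambda_j^*$ is countable, there is a unit vector $\tilde\vu\perp\va$ with $\|\tilde\vu-\vu\|<\epsilon/2$ that is orthogonal to no nonzero vector of $\Lambda_j^*$.

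By Kronecker's theorem, the ray $\{-b\va+t\tilde\vu:t\ge T\}$ is dense in $\R^d/\Lambda_j$ for every $T$. So some point of $\vp_j+\Lambda_j$ is at distance less than $\epsilon$ from this ray. For large $T$, such a point lies in the window. Lemma \ref{lem:window} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:plane}}\label{sec:plane}

A slab in the plane has two ends, and a set that meets the slab may visit only one of them. The following lemma shows that a network cannot take advantage of this.

\begin{lem}\label{lem:plane}
Let $d=2$ and $f\in V$. If the zero set of $f$ has unbounded intersection with every slab, then $f=0$.
\end{lem}
\begin{proof}
Grouping parallel neurons, write
\[
f(\vx)=\ell_0(\vx)+\sum_{i=1}^pg_i(\inner{\va_i,\vx}).
\]
Here $\ell_0$ is affine, the unit vectors $\va_i$ are pairwise nonparallel, and each $g_i$ is continuous and piecewise affine but not affine.

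\textbf{Step 1: each $g_i$ has exactly one breakpoint.}
Let $\vu\perp\va_i$ be a unit vector. Since $d=2$, we have $\inner{\va_j,\vu}\ne0$ for all $j\ne i$. For $y$ in a bounded interval and $t$ sufficiently large, each $g_j$ with $j\ne i$ is therefore evaluated on one of its outer pieces at the points $y\va_i\pm t\vu$. Hence
\[
f(y\va_i\pm t\vu)=g_i(y)-\lambda_\pm(y)+\kappa_\pm t ,
\]
where the affine functions $\lambda_\pm$ and the constants $\kappa_\pm$ do not depend on the interval.

Suppose that $g_i(y_0)\notin\{\lambda_+(y_0),\lambda_-(y_0)\}$ for some $y_0$. Then both expressions are nonzero for $y$ near $y_0$ and large $t$, whether or not $\kappa_\pm$ vanish. This gives a slab in which the zeros of $f$ are bounded, contrary to the hypothesis. So $g_i(y)\in\{\lambda_+(y),\lambda_-(y)\}$ for all $y$.

By continuity, $g_i$ can switch between $\lambda_+$ and $\lambda_-$ only where they agree. Since $g_i$ is not affine, it has exactly one breakpoint.

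\textbf{Step 2: $p\le1$.}
By Step 1,
\[
f(\vx)=L(\vx)+c+\sum_{i=1}^pc_i\,|\inner{\va_i,\vx}+b_i|,
\]
with $L$ linear and all $c_i\ne0$. Put $G(\vu)=\sum_ic_i|\inner{\va_i,\vu}|$. For a unit vector $\vu$, bounded $\vy$ and $t>0$, we have
\[
f(\vy\pm t\vu)=t\,\big(G(\vu)\pm L(\vu)\big)+O(1).
\]
Applying the hypothesis to a slab parallel to $\vu$ gives $|G(\vu)|=|L(\vu)|$.

If $L=0$, then $G=0$. Otherwise $G/L$ is continuous with values $\pm1$ on the half-plane $\{L>0\}$, so it is constant there. As $G$ is even, it follows that $G=|L|$ or $G=-|L|$. In every case $G$ is differentiable off one line. But $G$ is nondifferentiable on the $p$ distinct lines $\va_i^\perp$, so $p\le1$.

\textbf{Step 3: conclusion.}
In suitable orthonormal coordinates $(y,t)$ we now have $f=g(y)+\kappa t$, with $g$ continuous. The hypothesis for the slab $|y|<1$ gives $\kappa=0$. It then shows that $g$ has a zero in every open interval. Hence $f=0$.
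\end{proof}

\begin{proof}[Proof of Theorem \ref{th:plane}]
\textbf{Part (i).}
Clearly (c) implies (a), and (a) implies (b) by Lemma \ref{lem:slab}. Assume (b). Each slab contains infinitely many disjoint slabs, and hence infinitely many points of $\cX$. These form an unbounded set because $\cX$ is locally finite. Lemma \ref{lem:plane} now gives (c).

\textbf{Part (ii).}
Take a set $Y$ of $2md+1$ points, no $d+1$ of which lie on a hyperplane. Choose two-dimensional affine planes $P_1,\ldots,P_q$ such that each line through two points of $Y$ lies in one of them. By Theorem \ref{th:sharp} in dimension two, each $P_j$ contains a locally finite set that is identifying for networks on $P_j$. Let $\cX$ be the union of these sets. The restriction of a network to a plane is again a network. So a network vanishes on $\cX$ if and only if it vanishes on every $P_j$.

Let $f$ be a difference of two networks with at most $m$ neurons each, and suppose that it vanishes on $\cX$. Write it as in \eqref{eq:normal}, with hyperplanes $H_1,\ldots,H_p$ and $p\le2m$.

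Suppose that $p\ge1$. Choose $\vy_0\in Y$ outside all $H_i$. Consider the hyperplane through $\vy_0$ parallel to $H_1$, together with the hyperplanes spanned by $\vy_0$ and the nonempty sets $H_1\cap H_i$, $i\ge2$. There are at most $2m$ of these, so some $\vy_1\in Y$ lies on none of them. The line through $\vy_0$ and $\vy_1$ then crosses $H_1$ at a point that lies on no other $H_i$. The restriction of $f$ to this line is nondifferentiable at that point, although $f$ vanishes on the line. This contradiction shows that $p=0$. Thus $f$ is affine and vanishes on $Y$, so $f=0$.

It remains to show that $\cX$ is not identifying. Since $d\ge3$, each $P_j$ lies in a hyperplane $\{\ell_j=0\}$. Take $\vx_0$ outside these hyperplanes, and rescale so that $\ell_j(\vx_0)=1$ for all $j$. Consider the network
\begin{equation}\label{eq:cube}
\sum_{J\subseteq\{1,\ldots,q\}}(-1)^{\#J}\,\sigma\Big(1-q+\sum_{j\in J}\ell_j\Big).
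\end{equation}
On $P_j$ the terms indexed by $J$ and $J\cup\{j\}$ cancel for each $J\not\ni j$, so this network vanishes on $\cX$. Its value at $\vx_0$ is $(-1)^q\ne0$.
\end{proof}

\begin{remark}
In the plane, take $\gamma(t)=(\cos t,\sin t)$ in \eqref{eq:spiral}. For every unit vector $\va$, the function $\inner{\va,\gamma(t)}$ passes from negative to positive values once per turn. The estimate in the proof of Theorem \ref{th:sharp} therefore shows that the resulting sequence meets every slab. By Theorem \ref{th:plane}, the explicit spiral
\[
\vx_n=r_n\big(\cos\sqrt{S_n},\ \sin\sqrt{S_n}\big)
\]
is identifying whenever $\sum_n1/r_n=\infty$.
\end{remark}

\section{Proofs of Theorems \ref{th:general} and \ref{th:entire}}\label{sec:general}

General units have no affine pieces to read off. We replace single sampling points by fine clusters, on which finite differences can be estimated. Write $\Delta_{\vw}f(\vx):=f(\vx+\vw)-f(\vx)$. For a subspace $W$, call $f$ \emph{$W$-invariant} if $\Delta_{\vw}f=0$ for all $\vw\in W$.

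\begin{lem}\label{lem:diff}
Let $f=f_1+\cdots+f_m\ne0$, where $f_i$ is $W_i$-invariant. Then there are vectors $\vw_1,\ldots,\vw_s$, with $0\le s<m$, such that $\Delta_{\vw_1}\cdots\Delta_{\vw_s}f$ is nonzero and $W_i$-invariant for some $i$.
\end{lem}
\begin{proof}
We use induction on $m$. If $f$ is $W_m$-invariant, as it is when $m=1$, take $s=0$. Otherwise choose $\vw\in W_m$ with $\Delta_{\vw}f\ne0$. Then $\Delta_{\vw}f=\sum_{i<m}\Delta_{\vw}f_i$, and $\Delta_{\vw}f_i$ is $W_i$-invariant. The induction hypothesis applies to this sum.
\end{proof}

\begin{lem}\label{lem:cover}
Let $1\le k\le d-1$, and let $1\le\rho_1\le\rho_2\le\cdots$ satisfy $\sum_l\rho_l^{-k}=\infty$. Then there are finitely many points $\vz_1,\ldots,\vz_L\in\R^d$ with $\|\vz_l\|\ge\rho_l$ such that every linear subspace of dimension $d-k$ is within distance $1$ of some $\vz_l$.
\end{lem}
\begin{proof}
Regard $\R^{k+1}$ as a coordinate subspace of $\R^d$, and let $\Sigma$ be the union of the facets of the cube $[-1,1]^{k+1}$. Let $\delta_l$ be the largest number of the form $2^{-j}$, with $j\ge0$ an integer, that does not exceed $1/(\sqrt k\,\rho_l)$. The sequence $(\delta_l)$ is nonincreasing, and $\sum_l\delta_l^k=\infty$.

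Place dyadic $k$-dimensional cubes of sides $\delta_1,\delta_2,\ldots$ on the facets one at a time, with disjoint relative interiors. Before step $l$, the closure of the uncovered part of $\Sigma$ is a union of dyadic cubes of side $\delta_l$. So the step can be carried out unless $\Sigma$ is already covered. Since $\Sigma$ has finite $k$-dimensional volume, it is covered after some number $L$ of steps.

Let $\vv_l$ be the center of the $l$-th cube, and put $\vz_l=\rho_l\vv_l$. Then $\|\vz_l\|\ge\rho_l$. A subspace $W$ of dimension $d-k$ meets $\R^{k+1}$ nontrivially, so it contains a point $\vv\in\Sigma$. If $\vv$ lies in the $l$-th cube, then $\rho_l\vv\in W$ and $\|\rho_l\vv-\vz_l\|\le\rho_l\sqrt k\,\delta_l\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
\textbf{Part (i).}
We construct the sequence in stages $q=1,2,\ldots$. Suppose that $\vx_1,\ldots,\vx_{n_0}$ were chosen before stage $q$. Let $Q$ be a finite $1/q$-net in the closed ball $B(\vzero,q+1)$, and put
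\[
M:=\#Q,\qquad \rho_l:=r_{n_0+lM}+q+1 .
\]
Since $(r_n)$ is nondecreasing,
\[
\sum_{l\ge1}r_{n_0+lM}^{-k}\ge\frac1M\sum_{n\ge n_0+M}r_n^{-k}=\infty .
\]
Hence $\sum_l\rho_l^{-k}=\infty$, and Lemma \ref{lem:cover} gives points $\vz_1,\ldots,\vz_L$. For $l=1,\ldots,L$, assign the $M$ points of $\vz_l+Q$ to the indices $n_0+(l-1)M<n\le n_0+lM$. Each of these points has norm at least $r_{n_0+lM}\ge r_n$. This completes stage $q$.

The resulting set $\cX=\{\vx_n\}$ has the following property. For every subspace $W$ of dimension $d-k$ and every $q$, there is $\vz\in W$ such that each point of $B(\vz,q)$ is within distance $1/q$ of $\cX$.

Suppose that a nonzero $f=\sum_ig_i(A_i\,\cdot)\in U_k$ vanishes on $\cX$. The $i$-th term is invariant under a subspace of $\ker A_i$ of dimension $d-k$. By Lemma \ref{lem:diff}, some $h=\Delta_{\vw_1}\cdots\Delta_{\vw_s}f$ is nonzero and invariant under a subspace $W$ of dimension $d-k$.

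Fix $\vy$ with $h(\vy)\ne0$. For $q\ge\|\vy\|+\sum_j\|\vw_j\|$, choose $\vz\in W$ as above. If $\omega$ denotes the modulus of continuity of $f$, then
\[
|h(\vy)|=|h(\vy+\vz)|\le\sum_{J\subseteq\{1,\ldots,s\}}\Big|f\Big(\vz+\vy+\sum_{j\in J}\vw_j\Big)\Big|\le2^s\,\omega(1/q).
\]
Since $f$ is uniformly continuous, the right side tends to zero as $q\to\infty$. This is a contradiction.

\textbf{Part (ii).}
By Lemma \ref{lem:BC}, there is a matrix $A$ of rank $k$ such that $[-1,1]^k$ contains only finitely many of the points $A\vx_n$. Choose a nondegenerate simplex in this cube that contains none of them, and let $\beta_0,\ldots,\beta_k$ be its barycentric coordinates. The function $\phi=\min_i\sigma(\beta_i)$ is positive in the interior of the simplex and zero elsewhere. So $\phi(A\vx)$ is not identically zero, and it vanishes at every $\vx_n$.

By inclusion--exclusion,
\[
\phi=\sum_{\emptyset\ne J\subseteq\{0,\ldots,k\}}(-1)^{\#J+1}\max\Big\{0,\ \max_{i\in J}\beta_i\Big\}.
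\]
For $\#J\le k$, the maximum involves at most $k+1$ affine functions. For the full set $J$, the entry $0$ can be dropped because $\sum_i\beta_i=1$. Hence $\phi(A\vx)$ is a linear combination of $2^{k+1}-1$ maxout units of rank $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:entire}]
Enlarging $\cX$ if necessary, we may list it without repetition as an infinite sequence $\vx_1,\vx_2,\ldots$. Take $\vx_0\notin\cX$. Almost every linear form is injective on this countable collection of points. So we can choose affine coordinates $x^{(1)},\ldots,x^{(d)}$ with origin $\vx_0$, each of which takes distinct values at $\vx_0,\vx_1,\ldots$.

Start with $f_0=1$. Given $f_{n-1}$, choose $i$ such that $\xi_n:=x_n^{(i)}$ is a coordinate of $\vx_n$ of largest absolute value. Put
\[
P_n(t):=\Big(\frac t{\xi_n}\Big)^{N_n}\prod_{j=0}^{n-1}\frac{t-x_j^{(i)}}{\xi_n-x_j^{(i)}},\qquad
f_n(\vx):=f_{n-1}(\vx)-f_{n-1}(\vx_n)\,P_n(x^{(i)}).
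\]
Here the integer $N_n$ is so large that $|f_{n-1}(\vx_n)P_n(t)|\le2^{-n}$ for all complex $t$ with $|t|\le|\xi_n|/2$. By induction, $f_n(\vx_0)=1$ and $f_n(\vx_j)=0$ for $1\le j\le n$.

Local finiteness gives $|\xi_n|\to\infty$. The corrections assigned to each coordinate therefore sum, locally uniformly on $\mathbb C$, to a real entire function. Thus $f=\lim_nf_n$ is a sum of $d$ real entire ridge functions, with $f(\vx_0)=1$ and $f=0$ on $\cX$.
\end{proof}

\end{document}
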